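# The Price of Rejecting with Partial Labels: Optimal Evidence Weights for Yager's Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on candidate label sets cannot observe its own error rate, yet a reject option has to compare that rate with the cost of abstaining. The method DST-PLL of Fuchs, Kalinke, and Böhm makes this decision by combining evidence from nearest neighbors with Yager's rule. We ask how close such a rule can come to the optimal reject option for the true labels. With its published weights, we show, DST-PLL accepts a label only if all neighbors list it. With weights that decay suitably with a neighbor's rank, it is optimal among all learners. For large samples, small rejection costs, and ambiguity degree $\gamma$, the best possible risk ratio is exactly $\frac12\big(1+(1-\gamma)^{-1/2}\big)$, and reweighted DST-PLL attains it. Moreover, every learner is matched or beaten, for all $\gamma$ simultaneously, by one member of a one-parameter family of weights. The weights come from a subordinator with a prescribed first-passage law, which we construct by complex-analytic means.

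## 1 Introduction

In partial-label learning (PLL), each training instance comes with a set of candidate labels that contains the correct one. When errors are expensive, one would like the trained classifier to pass doubtful instances to a human at a cost $\lambda$. If the class probabilities are known, the best policy is to reject whenever the error probability exceeds $\lambda$ (Chow, 1970).

Partial labels hide this error probability. One sees how often a predicted label is missing from the candidate set, but not how often it is present and wrong. Even with unlimited data, a learner can therefore know the best label without knowing whether to predict it.

Fuchs et al. (2025) introduced reject options to PLL. Their method, DST-PLL, turns each neighbor's candidate set into a belief function and combines these by Yager's rule. It accepts a label whose belief exceeds the plausibility of every other label. The cost $\lambda$ does not enter this rule, and every neighbor receives the same weight. We ask how close the rule can come to Chow's risk if its weights are chosen well, and whether any other method can come closer.

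**Contributions.** Our results are as follows.

- *Structure of the reject option.* Up to a small margin, DST-PLL accepts a label exactly when the neighbors omitting it carry less than one bit of evidence (Theorem 4.1). With the published weights, a single neighbor has a veto. We bound the resulting risk in terms of Chow's risk (Theorem 4.3).
- *Optimal weights.* We construct a subordinator whose first-passage law equals the best acceptance curve (Theorem 4.4). Its Lévy measure determines the weights.
- *Optimality among all learners.* For small rejection costs, we find all undominated worst-case risk ratios, viewed as functions of the ambiguity degree. Each is attained by reweighted DST-PLL (Theorem 4.5). Learners whose reject decisions converge are strictly worse, by a factor that approaches two as the ambiguity grows (Theorem 4.6).

**Structure of the paper.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the method and its guarantees, which Section 5 compares numerically. Section 6 closes the paper. The appendices contain the proofs and the external results they use.

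## 2 Related Work

We first review guarantees for PLL and for reject options, and then the sources of our techniques.

### 2.1 Partial-Label Learning

Cour et al. (2011) introduce the ambiguity degree $\gamma$. They show that a classifier's true error is at most $1/(1-\gamma)$ times the probability that it predicts a non-candidate. Liu and Dietterich (2014) prove learnability in the realizable case. Feng et al. (2020) obtain consistency under a model of candidate generation, and Cabannes et al. (2021) obtain fast rates when the candidate sets determine the label. Wang et al. (2026) survey how the ambiguity degree is used in model selection.

Among these results, only the inequality of Cour et al. applies in our generality. It gives the factor $1/(1-\gamma)$ for minimizers of the partial-label risk with rejection. We replace this with the exact constant, which has square-root order.

### 2.2 Reject Options

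Hellman (1970) studies nearest-neighbor rules that reject unless enough neighbors agree, building on Cover and Hart (1967). Denœux (1995) combines neighbors by Dempster's rule, with weights that decay with distance. Recent minimax results on abstention (Jiang, 2026; Kalan et al., 2026) concern the sampling error of learners that see the true labels.

The closest work is that of Fuchs et al. (2025). Their theory concerns dominance within a credal set and the classifier without rejection. To our knowledge, no earlier work determines how well a PLL reject option can approximate Chow's rule.

### 2.3 Partial Identification and First-Passage Problems

Minimax decisions often have to be randomized when the data only partly identify the payoffs (Stoye, 2012; Yata, 2021; Montiel Olea et al., 2023). Sampling noise can supply this randomization (Manski, 2022; Aradillas Fernández et al., 2024). Our lower bounds follow the two-state argument of this literature. Balancing two ratios at a geometric mean is familiar from online search (El-Yaniv et al., 2001). Our main task is to show that Yager's rule can produce exactly the randomization required.

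This task is an inverse first-passage problem. Earlier versions choose a boundary (Ekström and Janson, 2016) or an initial law and a time change (Davis and Pistorius, 2015). We have to choose the Lévy measure, and then not every law is attainable (Esary et al., 1973). Burridge et al. (2014) obtain other implicitly defined subordinators with explicit laws from Kendall's identity.

## 3 Problem Statement and Notations

This section defines the price of a learner and recalls DST-PLL with general weights.

### 3.1 Partial-Label Learning with Reject Option

Let $\mathcal X=\mathbb R^d$ and $\mathcal Y=\{1,\dots,l\}$ with $l\ge3$. An instance, its label, and its candidate set form a triple $(X,Y,S)\sim\mathbb P$ with $Y\in S$. For $\gamma\in(0,1)$, let $\mathcal P_\gamma$ contain all $\mathbb P$ with *ambiguity degree* at most $\gamma$. This means that, for every label $z$,
$$\mathbb P(z\in S\mid X,Y)\le\gamma\quad\text{almost surely on }\{Y\ne z\}.$$
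We make no other distributional assumption. Write $\kappa=1/(1-\gamma)$.

A reject option $\Gamma$ maps each $x$ to a singleton (*accept*) or to $\emptyset$ (*reject*). For $\lambda\in(0,1/2)$, its risk on the true labels is
$$\mathcal R_\lambda(\Gamma)=\mathbb P\big(\Gamma(X)\neq\emptyset,\ Y\notin\Gamma(X)\big)+\lambda\,\mathbb P\big(\Gamma(X)=\emptyset\big).$$
This is the quantity that Fuchs et al. report in their experiments.

Define the *error rate* $\varepsilon_y(x)=\mathbb P(Y\ne y\mid X=x)$ and the observable *miss rate* $u_y(x)=\mathbb P(y\notin S\mid X=x)$. Conditioning on $Y$ gives the inequality of Cour et al. (2011),
$$u_y\le\varepsilon_y\le\kappa u_y. \tag{1}$$
Let $y^*(x)$ be the smallest label minimizing $\varepsilon_y(x)$, and abbreviate $\varepsilon=\varepsilon_{y^*}$ and $u=u_{y^*}$. Every $z\ne y^*$ has $\varepsilon_z\ge1/2$, so
$$u_z\ge 1/(2\kappa)\quad\text{for } z\ne y^*. \tag{2}$$
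Chow's risk is $\mathcal R^*_\lambda=\mathbb E\min\{\varepsilon(X),\lambda\}$. A rule that predicts $y^*$ with probability $a$ and otherwise rejects has conditional excess risk
$$(1-a)(\lambda-\varepsilon)_++a(\varepsilon-\lambda)_+. \tag{3}$$

A *learner* receives $\lambda$ and $n$ independent copies of $(X,S)$, and returns a reject option $\Gamma_n$. It may be randomized.

**Definition 3.1 (Price).** For a given learner, $\operatorname{price}_\lambda(\gamma)$ is the infimum of all $c\ge1$ such that
$$\limsup_{n\to\infty}\mathbb E\,\mathcal R_\lambda(\Gamma_n)\le c\,\mathcal R_\lambda^*\quad\text{for all }\mathbb P\in\mathcal P_\gamma .$$
We set $\operatorname{price}(\gamma)=\limsup_{\lambda\to0}\operatorname{price}_\lambda(\gamma)$.

Small $\lambda$ describes safety-critical applications, in which an error costs much more than a referral. The worst-case distribution may depend on $\lambda$.

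### 3.2 DST-PLL with Evidence Weights

Let $s_1,\dots,s_k$ be the candidate sets of the $k$ nearest neighbors of a test instance, ordered by distance, with ties broken by index. Neighbor $i$ has a *weight of evidence* $\omega_i>0$ (Shafer, 1976), measured in bits. Its basic probability assignment $\mathrm m_i$ puts mass $2^{-\omega_i}$ on $\mathcal Y$ and the remaining mass on $s_i$. Yager's rule (Yager, 1987) forms
$$\mathrm q(A)=\sum_{A_1\cap\dots\cap A_k=A}\ \prod_{i=1}^k\mathrm m_i(A_i)$$
and moves $\mathrm q(\emptyset)$ to $\mathcal Y$. The belief and plausibility of a label are then
$$\operatorname{bel}(y)=\mathrm q(\{y\}),\qquad \operatorname{pl}(y)=\mathrm q(\emptyset)+\sum_{A\ni y}\mathrm q(A).$$
DST-PLL accepts $y$ if
$$\Delta(y):=\operatorname{bel}(y)-\max_{z\ne y}\operatorname{pl}(z)>0,$$
and rejects if no such label exists. An accepted label is the unique maximizer of the belief. The published algorithm is the case $\omega_1=\dots=\omega_k=1$.

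## 4 Our Method: Reweighted DST-PLL

Algorithm 1 changes only the weights of DST-PLL. It is a deterministic function of the sample. Section 4.1 explains how the weights affect the decision, Section 4.2 constructs the profile $\beta_\rho$, and Section 4.3 states the optimality results. Section 4.4 considers the runtime.

> **Algorithm 1** (Reweighted DST-PLL)
>
> **Input:** A sample of size $n$, a cost $\lambda$, a parameter $\rho\ge0$, and a test instance $x$.
>
> 1. Set $k=\lceil\sqrt n\rceil$ and $\tau=(1+\rho)(1-\lambda)/\lambda$.
> 2. Give the $i$-th nearest neighbor of $x$, for $i\le k$, the weight $\omega_i=(1-\lambda)\big(\beta_\rho(i/\tau)+\tau/k\big)$, with $\beta_\rho$ from (6).
> 3. Combine the neighbors by Yager's rule.
> 4. Return $\{y\}$ if $\Delta(y)>0$ for some $y$, and $\emptyset$ otherwise.

### 4.1 Accepted Neighborhoods

Call $D(y)=\sum_{i:\,y\notin s_i}\omega_i$ the *dissent* against $y$. Although $\mathrm q$ can have exponentially many focal sets, the dissent nearly determines the decision.

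**Theorem 4.1.** *For all candidate sets, weights, and labels $y$, the following hold:*

*(i) if $y$ is accepted, then $D(y)<1$, and*

*(ii) if $2^{-D(y)}>\frac12+\sum_{z\ne y}2^{-D(z)}$, then $y$ is accepted.*

By (i), the published algorithm accepts only labels that lie in all $k$ candidate sets.

**Example 4.2 (Veto).** Suppose nine neighbors report $\{1\}$ and one reports $\{2\}$, all with weight one. Then $\operatorname{bel}(1)=\mathrm q(\emptyset)=511/1024$ and $\operatorname{pl}(2)=513/1024$, so the prediction is rejected.

Fuchs et al. (2025, Section 4.2) remark that DST-PLL rejects less often than Hellman's majority rule. Theorem 4.1 and this example show that, on singleton candidate sets, the comparison goes the other way. Still, the veto yields a useful guarantee when $k$ is matched to $\lambda$.

**Theorem 4.3.** *Let $k$ be fixed and all weights equal one. For every $\mathbb P\in\mathcal P_\gamma$,*
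$$\limsup_{n\to\infty}\mathbb E\,\mathcal R_\lambda(\Gamma_n)\le\Big(1+\max\Big\{k\lambda,\frac{\kappa}{ek\lambda}\Big\}\Big)\mathcal R_\lambda^*+2(l-1)e^{-k/(4\kappa)}.$$

For $k=\lceil\sqrt{\kappa/e}/\lambda\rceil$, the factor is at most $1+\sqrt{\kappa/e}+\lambda$, and the remainder is exponentially small in $1/\lambda$.

### 4.2 Choosing the Weights

Suppose the miss rate is $u=\lambda\xi$ with $\xi<1$. The error rate may be as low as $u$. Keeping the excess (3) below $\rho u$ in that case requires accepting with probability at least
$$a_\rho(\xi)=\Big(1-\frac{\rho\xi}{1-\xi}\Big)_+ . \tag{4}$$
We set $a_\rho(\xi)=0$ for $\xi\ge1$. Accepting more often only hurts when the error rate exceeds $\lambda$, so $a_\rho$ is the curve to aim for, whatever $\gamma$ is.

For small $\lambda$, the dissent against $y^*$ is a weighted sum of rare independent events. As a function of $\xi$, it behaves like a *subordinator*, that is, a nondecreasing process with stationary independent increments. By Theorem 4.1, acceptance essentially means that this process has not yet passed level one. We therefore need a subordinator whose first-passage time has survival function $a_\rho$, up to a rescaling of time. Let $\operatorname{Ei}$ and $\mathrm E_1$ denote the exponential integrals.

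**Theorem 4.4.** *Let $\rho>0$. For each $s>0$, the equation*
$$\operatorname{Ei}(\psi)-\rho\,e^{(1+\rho)\psi}\,\mathrm E_1(\rho\psi)=\operatorname{Ei}(s) \tag{5}$$
*has a unique solution $\psi=\psi(s)>0$, and the following hold:*

*(i) there is an infinite measure $\nu_\rho$ on $(0,\infty)$ with $\int\min\{1,r\}\,\nu_\rho(dr)<\infty$ and*
$$\psi(s)=s+\int_0^\infty(1-e^{-sr})\,\nu_\rho(dr);$$

*(ii) the subordinator $Z$ with $\mathbb E e^{-sZ_t}=e^{-t\psi(s)}$ satisfies $\Pr(Z_{(1+\rho)\xi}\le1)=a_\rho(\xi)$ for all $\xi\ge0$.*

The weight profile is the inverse tail of this measure, as in the series of Ferguson and Klass (1972):
$$\beta_\rho(v)=\inf\{r>0:\nu_\rho((r,\infty))\le v\},\qquad v>0. \tag{6}$$
For $\rho=0$, we set $\beta_0=0$ and $Z_t=t$. The two terms of $\omega_i$ have different roles. The term $\tau/k$ averages over many neighbors and produces the drift of $Z$. The term $\beta_\rho(i/\tau)$ keeps the closest neighbors influential and produces its jumps.

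### 4.3 Optimality

For $\rho\ge0$, define
$$C_\rho(\gamma)=1+\max\{\rho,\ b_\rho(\gamma)\},\qquad b_\rho(\gamma)=\frac{\big(\sqrt{\gamma(1+\rho)}-\sqrt\rho\,\big)_+^2}{1-\gamma}.$$
Our main result says that these are exactly the undominated price curves, and that Yager's rule realizes all of them.

**Theorem 4.5.** *The following hold:*

*(i) for every learner, there is a $\rho\ge0$ such that $\operatorname{price}(\gamma)\ge C_\rho(\gamma)$ for all $\gamma\in(0,1)$;*

*(ii) if $C_{\rho'}\le C_\rho$ on $(0,1)$, then $\rho'=\rho$; and*

*(iii) Algorithm 1 with parameter $\rho$ has $\operatorname{price}(\gamma)=C_\rho(\gamma)$ for all $\gamma\in(0,1)$.*

In particular, the algorithm does not need to know $\gamma$. If a bound on $\gamma$ is available, one can optimize $\rho$.

To compare with confidence thresholds, we use a family of simple data distributions. For $0<u<\varepsilon<1/2$, let $Q_{u,\varepsilon}$ be the law under which $X$ is uniform on $[0,1]^d$ and, independently,
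$$\Pr(S=\{1\})=1-\varepsilon,\qquad \Pr(S=\{1,2\})=\varepsilon-u,\qquad \Pr(S=\{2\})=u .$$
A learner *settles* if, for every $\lambda$ and a dense set of pairs $(u,\varepsilon)$, its acceptance indicator at $X$ converges in probability under $Q_{u,\varepsilon}$ to a fixed function of $X$. Thresholding a convergent confidence score has this property, provided the limiting score avoids the threshold almost surely for a dense set of pairs.

**Theorem 4.6.** *Let $\gamma\in(0,1)$ and $\lambda<1/(2\sqrt\kappa)$. The following hold:*

*(i) every learner has $\operatorname{price}_\lambda(\gamma)\ge(1+\sqrt\kappa)/2$;*

*(ii) Algorithm 1 with $\rho=(\sqrt\kappa-1)/2$ has $\operatorname{price}(\gamma)=(1+\sqrt\kappa)/2$; and*

*(iii) every learner that settles has $\operatorname{price}_\lambda(\gamma)\ge\sqrt\kappa$.*

Thus, the fluctuations caused by the closest neighbors are useful. Averaging them away makes the worst-case guarantee strictly worse.

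### 4.4 Runtime Complexity

The weights are computed once and do not depend on the test instance. Combining the neighbors one at a time takes $\mathcal O(kl\min\{2^k,2^l\})$ operations. Our proofs, however, use only the two implications of Theorem 4.1. The same guarantees therefore hold if one accepts exactly when the condition in Theorem 4.1 (ii) is met. This test takes $\mathcal O(kl)$ operations after the neighbor search.

## 5 Comparison of Guarantees

Table 1 evaluates the formulas above. Its entries are worst-case ratios to Chow's risk, not experimental measurements.

**Table 1.** Risk ratios for large samples and small rejection costs.

| Method | Ratio | $\gamma=0.5$ | $0.7$ | $0.9$ | $0.99$ |
|---|---|---|---|---|---|
| Partial-label risk minimizer, by (1) | $\kappa$ | 2.00 | 3.33 | 10.00 | 100.00 |
| Any settling learner (lower bound) | $\sqrt\kappa$ | 1.41 | 1.83 | 3.16 | 10.00 |
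| Published weights, tuned $k$ (upper bound, plus remainder) | $1+\sqrt{\kappa/e}$ | 1.86 | 2.11 | 2.92 | 7.07 |
| Algorithm 1, $\rho=1/2$ | $C_{1/2}(\gamma)$ | 1.50 | 1.50 | 3.07 | 27.16 |
| Algorithm 1, tuned $\rho$ (optimal) | $(1+\sqrt\kappa)/2$ | **1.21** | **1.41** | **2.08** | **5.50** |

## 6 Conclusions

Rejecting without ground truth has an unavoidable price, which we have determined exactly. DST-PLL achieves it after a change of weights, and the same family of weights realizes every optimal trade-off between ambiguity degrees. This optimality is asymptotic: first $n\to\infty$, then $\lambda\to0$. We have not established finite-sample rates or tested the weights empirically.

## A Proofs

We prove the theorems in the order in which they are stated. Supporting lemmas are in Appendix B, and cited results are in Appendix C.

### A.1 Proof of Theorem 4.1

Draw independent random sets $T_i\sim\mathrm m_i$ and let $I=\bigcap_iT_i$. Then $\mathrm q$ is the law of $I$. A label $z$ lies in $I$ exactly when $T_i=\mathcal Y$ for all $i$ with $z\notin s_i$. Hence
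$$\Pr(z\in I)=2^{-D(z)},\qquad\operatorname{pl}(z)=\mathrm q(\emptyset)+2^{-D(z)}.$$
Write $v=2^{-D(y)}$.

**Part (i).** Let $J=\bigcap_{i:\,y\in s_i}T_i$, where the empty intersection is $\mathcal Y$, and let $p=\Pr(J=\{y\})$. The event $\{y\in I\}$ depends only on the other $T_i$, so it is independent of $J$. On this event $I=J$, which gives $\mathrm q(\{y\})=vp$. If $J=\{y\}$ and $y\notin I$, then $I=\emptyset$, which gives $\mathrm q(\emptyset)\ge(1-v)p$. Therefore $\Delta(y)\le(2v-1)p$, and acceptance forces $v>1/2$.

**Part (ii).** Let $\sigma=\sum_{z\ne y}2^{-D(z)}$. The union bound gives $\mathrm q(\{y\})\ge v-\sigma$. Also, $\mathrm q(\emptyset)\le1-v$. Thus $\Delta(y)\ge2v-1-2\sigma>0$. ∎

### A.2 Proof of Theorem 4.3

Given all feature vectors, the neighbors' candidate sets are independent, with laws $\mathbb P_{S\mid X=X_{(i)}}$. Apply Theorem C.1 to each function $x\mapsto\mathbb P(S=s\mid X=x)$. It follows that the expected total variation distance between their joint law and $k$ independent draws from $\mathbb P_{S\mid X}$ tends to zero. As the loss lies in $[0,1]$, we may fix $X=x$ and use these independent draws.

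For $z\ne y^*$, (2) gives $\mathbb E\,2^{-D(z)}=(1-u_z/2)^k\le e^{-k/(4\kappa)}$. By Markov's inequality, $\sum_{z\ne y^*}2^{-D(z)}<1/2$ except with probability at most $2(l-1)e^{-k/(4\kappa)}$.

Outside this exceptional event, Theorem 4.1 shows that the algorithm accepts $y^*$ if $D(y^*)=0$ and rejects otherwise. The rule that always acts in this way accepts with probability $a=(1-u)^k$. We bound its excess (3) using (1).

- If $\varepsilon\le\lambda$, the excess is at most $(1-a)\lambda\le ku\lambda\le k\lambda\cdot\varepsilon$.
- If $\varepsilon>\lambda$, it is at most $a\varepsilon\le\kappa ue^{-ku}\le\frac{\kappa}{ek\lambda}\cdot\lambda$.

Integrating over $x$ proves the claim. ∎

### A.3 Proof of Theorem 4.4

The idea is to continue the solution of (5) to a self-map of the upper half-plane $\mathbb H$. Theorem C.4 then supplies the Lévy measure. Throughout, $\operatorname{Log}$ is the principal logarithm.

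**Preliminaries.** Let $f(z)=e^z\mathrm E_1(z)$. On $\mathbb H$, define
$$M(w)=-f(-w),\qquad N(w)=M(w)-\rho f(\rho w),\qquad F_0(w)=e^wM(w),\qquad F(w)=e^wN(w).$$
The integral formula in Theorem C.2 gives
$$M(w)=\int_0^\infty\frac{e^{-v}}{w-v}\,dv,\qquad wN(w)=\int_0^\infty ve^{-v}\Big(\frac1{w-v}+\frac1{\rho w+v}\Big)dv. \tag{7}$$
Both expressions have negative imaginary part on $\mathbb H$. From $f'=f-1/z$, we obtain $F_0'(w)=e^w/w$ and $F'(w)=e^wg(w)$, where
$$g(w)=(1+\rho)\Big(\frac1w-\rho f(\rho w)\Big)=\frac{1+\rho}{w}\int_0^\infty\frac{ve^{-v}}{\rho w+v}\,dv. \tag{8}$$
The function $g$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, nonzero on $\mathbb H$, and positive on $(0,\infty)$.

Consequently, $F_0$ and $F$ extend holomorphically across $(0,\infty)$. By Theorem C.2, their values there are
$$F_0(w)=\operatorname{Ei}(w)-i\pi,\qquad F(w)=\operatorname{Ei}(w)-\rho e^{(1+\rho)w}\mathrm E_1(\rho w)-i\pi. \tag{9}$$
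The same theorem gives, uniformly on $\mathbb H\cup(0,\infty)$,
$$M(w)\sim \frac1w,\qquad N(w)\sim\frac{1+1/\rho}{w^2},\qquad g(w)=O(|w|^{-2})\qquad(|w|\to\infty), \tag{10}$$
$$N(w)=(1+\rho)\log|w|+O(1)\qquad(w\to0). \tag{11}$$

Thus $F+i\pi$ is a bijection $(0,\infty)\to\mathbb R$ with positive derivative, as is $F_0+i\pi=\operatorname{Ei}$. Equation (5) reads $F(\psi(s))=F_0(s)$. It therefore has a unique positive solution, which is real-analytic and satisfies $\psi'>0$, $\psi(0+)=0$, and $\psi(\infty)=\infty$.

**Part (i).** By (7), the functions
$$L_0(s)=s+\operatorname{Log}M(s),\qquad L(w)=w-\operatorname{Log}w+\operatorname{Log}\big(wN(w)\big)$$
are holomorphic logarithms of $F_0$ and $F$ on $\mathbb H$. By (9), they extend holomorphically across $(0,\infty)$, where they equal $\operatorname{Log}F_0$ and $\operatorname{Log}F$. Their values on $(0,\infty)$ lie on the curve
$$\Lambda=\{\operatorname{Log}(r-i\pi):r\in\mathbb R\}.$$
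Let $\Omega=L_0(\mathbb H)$, which is open and connected.

*Step 1: $\Omega\subseteq\{\operatorname{Im}\zeta>-\pi\}\setminus\Lambda$.* Since $\arg M\in(-\pi,0)$, we have
$$\operatorname{Im}L_0(s)>\operatorname{Im}s-\pi>-\pi .$$
Suppose $L_0(s)\in\Lambda$. Then $\operatorname{Im}F_0(s)=-\pi$. Moreover, $\operatorname{Im}L_0(s)<0$, so $\operatorname{Im}s<\pi$. This contradicts Lemma B.1.

*Step 2: the map $L:\{w\in\mathbb H:L(w)\in\Omega\}\to\Omega$ is proper.* Let $K\subset\Omega$ be compact, and let $w_j\in\mathbb H$ satisfy $L(w_j)\in K$. Along a subsequence, $L(w_j)\to\zeta\in K$ and $w_j\to w\in\overline{\mathbb H}\cup\{\infty\}$. We rule out all boundary points.

- If $w=\infty$, then (10) gives $L(w_j)=w_j+O(\log|w_j|)$, which is unbounded.
- If $w=0$, then (11) gives $\operatorname{Re}L(w_j)=\log|F(w_j)|\to\infty$.
- If $w>0$, then $\zeta\in\Lambda$, contrary to Step 1.
- If $w<0$, then (7) gives $\operatorname{Im}L(w_j)<\operatorname{Im}w_j-\arg w_j\to-\pi$. Hence $\operatorname{Im}\zeta\le-\pi$, contrary to Step 1.

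So $w\in\mathbb H$ and $L(w)=\zeta$. The preimage of $K$ is therefore compact.

*Step 3: continuation of $\psi$.* The function $\psi$ extends holomorphically to a union $V$ of discs in the right half-plane, one centered at each point of $(0,\infty)$. The set $V\cap\mathbb H$ is connected. As $\psi'(1)>0$, the upper half of a small disc around $1$ is mapped into $\mathbb H$. On that disc, $L\circ\psi=L_0$, because this holds on its real diameter. In particular, the domain of the map in Step 2 is nonempty.

Since $L'=F'/F\ne0$, that map is a proper local homeomorphism. As $\mathbb H$ is simply connected, Theorem C.3 gives a continuous $\tilde\psi:\mathbb H\to\mathbb H$ with $L\circ\tilde\psi=L_0$ that agrees with $\psi$ at one point of the half-disc. By uniqueness of lifts, they agree on the whole half-disc.

The map $\tilde\psi$ is holomorphic because $L$ is locally biholomorphic. By the identity theorem, $\tilde\psi=\psi$ on $V\cap\mathbb H$. Schwarz reflection now extends $\psi$ to $\mathbb C\setminus(-\infty,0]$, with $\psi(\mathbb H)\subseteq\mathbb H$.

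*Step 4: the representation.* Theorem C.4 yields
$$\psi(s)=c_0+c_1s+\int_0^\infty(1-e^{-sr})\,\nu_\rho(dr),$$
with $c_0=\psi(0+)=0$. For real $s\to\infty$, the equation $F(\psi)=F_0(s)$ and (10) give $\psi-2\log\psi=s-\log s+O(1)$. Hence $\psi(s)=s+\log s+O(1)$. It follows that $c_1=1$ and that $\nu_\rho$ has infinite mass.

**Part (ii).** Write $t=(1+\rho)\xi$. The case $t=0$ is immediate. For $t>0$, the law of $Z_t$ has no atoms by Theorem C.5. Since $Z_t\ge t$, both sides of the claim vanish for $t\ge1$.

Let $0<t<1$. The Laplace transform of $y\mapsto\Pr(Z_t\le y)$ is $e^{-t\psi(s)}/s$. Theorem C.6 gives
$$\Pr(Z_t\le1)=\lim_{H\to\infty}\frac1{2\pi i}\int_{1-iH}^{1+iH}e^{-t\psi(s)}\,\frac{e^s}{s}\,ds .$$
By part (i), $\operatorname{Re}\psi(s)\ge\operatorname{Re}s$ on the right half-plane. Differentiating (5) gives $e^s/s=e^{\psi}g(\psi)\psi'$ on $(0,\infty)$, and hence on that half-plane. The integral therefore equals
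$$\int_{\psi(1-iH)}^{\psi(1+iH)}e^{(1-t)w}g(w)\,dw,$$
taken along any path in $\{\operatorname{Re}w\ge1\}$.

Write $\psi(1\pm iH)=x_H\pm iy_H$. On the right half-plane, $|1-e^{-sr}|/|s|\le\min\{r,2/|s|\}$, so dominated convergence gives $\psi(s)/s\to1$ as $|s|\to\infty$. Hence $y_H\sim|\psi(1+iH)|\sim H$. Taking moduli in $F(\psi(s))=F_0(s)$ and using (10) gives $e^{x_H}=O(H)$.

Choose the path consisting of the vertical segment from $1-iy_H$ to $1+iy_H$ and two horizontal segments. The horizontal segments have length $O(\log H)$, and the integrand on them is $O(H)\cdot O(H^{-2})$. Their contribution tends to zero.

For $w>0$, substitution shows that $f(\rho w)=\int_0^\infty e^{-wy}(\rho+y)^{-1}dy$. By (8), $g$ is thus the Laplace transform of the bounded increasing function
$$G(y)=\frac{(1+\rho)y}{\rho+y}.$$
Applying Theorem C.6 to the vertical segment yields
$$\Pr(Z_t\le1)=G(1-t)=\frac{1-(1+\rho)\xi}{1-\xi}=a_\rho(\xi).\qquad∎$$

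### A.4 Proof of Theorem 4.5

**Part (i).** Let $u<\lambda<\varepsilon<1/2$. We extend $Q_{u,\varepsilon}$ to two laws $\mathbb P^1$ and $\mathbb P^2$ of $(X,Y,S)$ by setting $Y=j$ under $\mathbb P^j$ whenever $S=\{1,2\}$.

- Under $\mathbb P^1$, the ambiguity degree is $(\varepsilon-u)/(1-u)$, the least error rate is $u$, and $\mathcal R^*_\lambda=u$.
- Under $\mathbb P^2$, the ambiguity degree is $1-u/\varepsilon$, the least error rate is $\varepsilon$, and $\mathcal R^*_\lambda=\lambda$.

The first ambiguity degree is the smaller one, since $\varepsilon<1-u$.

The learner's overall acceptance probability is the same under both laws. Let $a$ be one of its limit points as $n\to\infty$. Along the corresponding subsequence, the expected risks are asymptotically at least $au+(1-a)\lambda$ and $a\varepsilon+(1-a)\lambda$. If $\mathbb P^1\in\mathcal P_{\gamma'}$ and $\mathbb P^2\in\mathcal P_\gamma$, we obtain
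$$\operatorname{price}_\lambda(\gamma')\ge1+(1-a)\Big(\frac\lambda u-1\Big),\qquad\operatorname{price}_\lambda(\gamma)\ge1+a\Big(\frac\varepsilon\lambda-1\Big). \tag{12}$$

Set $\rho=\inf_{\gamma'}\operatorname{price}(\gamma')-1$. If this is infinite, the claim holds with any parameter. Otherwise, fix $\gamma$, a value $\gamma'$ with finite price, and $\xi\in(1/\kappa,1)$. Take $u=\lambda\xi$ and $\varepsilon=\kappa u$. For all small $\lambda$, we have $\mathbb P^1\in\mathcal P_{\gamma'}$ and $\mathbb P^2\in\mathcal P_\gamma$. Eliminating $a$ from (12) gives
$$\operatorname{price}_\lambda(\gamma)\ge1+(\kappa\xi-1)\Big(1-\big(\operatorname{price}_\lambda(\gamma')-1\big)\frac{\xi}{1-\xi}\Big).$$
Let $\lambda\to0$, and then optimize over $\gamma'$ and $\xi$. As prices are at least one, Lemma B.2 gives $\operatorname{price}(\gamma)\ge1+b_\rho(\gamma)$. The bound $\operatorname{price}(\gamma)\ge1+\rho$ holds by the choice of $\rho$.

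**Part (ii).** As $\gamma\to0$, we have $C_\rho(\gamma)\to1+\rho$, so $\rho'\le\rho$. As $\gamma\to1$, we have $(1-\gamma)C_\rho(\gamma)\to(\sqrt{1+\rho}-\sqrt\rho)^2$. This limit is strictly decreasing in $\rho$, so $\rho'\ge\rho$.

**Part (iii).** It suffices to prove $\operatorname{price}\le C_\rho$. Indeed, (i) then gives $C_{\rho'}\le\operatorname{price}\le C_\rho$ for some $\rho'$, and (ii) gives equality.

Fix $\gamma$ and take $\lambda$ so small that
$$\delta:=(l-1)\,2^{-(1-\lambda)\tau/(2\kappa)}<2^{\lambda-1}-\tfrac12 . \tag{13}$$
This is possible because $\delta$ is exponentially small in $1/\lambda$. Fix $\mathbb P\in\mathcal P_\gamma$, and let $\beta_i$ and $W(\cdot)$ be as in Lemma B.3.

*Step 1: the dissent as $n\to\infty$.* Write $y^*=y^*(X)$ for the best label at the test instance. Let $\hat u_y$ be the fraction of the $k$ neighbors that omit $y$. Theorem C.1 and Chebyshev's inequality give $\hat u_y-u_y(X)\to0$ in probability for every $y$. Since $D(z)\ge(1-\lambda)\tau\hat u_z$, (2) implies
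$$\sum_{z\ne y^*}2^{-D(z)}\le\delta+o_P(1). \tag{14}$$

For each $n$, take independent uniform variables $V_1,V_2,\dots$, independent of the features. We may represent the indicator that neighbor $i$ omits $y^*$ as $I_i=\mathbf 1\{V_i\le u_{y^*}(X_{(i)})\}$. Put $B_i=\mathbf 1\{V_i\le u(X)\}$. For each fixed $i$, Theorem C.1 gives
$$\mathbb E|I_i-B_i|\le\sum_y\mathbb E|u_y(X_{(i)})-u_y(X)|\to0 .$$
Since $\sum_i\beta_i<\infty$, it follows that
$$D(y^*)=(1-\lambda)W+o_P(1),\qquad W=\tau u(X)+\sum_{i\ge1}\beta_iB_i. \tag{15}$$
Given $X$, the variable $W$ has the law of $W(u(X))$.

*Step 2: the decision.* Combine (13)–(15) with Theorem 4.1. Outside an event whose probability tends to zero, the following hold.

- No $z\ne y^*$ is accepted, because $\delta<1/2$.
- If $W\le1$, then $y^*$ is accepted, because $2^{\lambda-1}>1/2+\delta$.
- If $W>(1-\lambda)^{-2}$, then $D(y^*)>1$ and the algorithm rejects.

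*Step 3: the risk.* Let $\bar a_\lambda(\xi)=\Pr\big(W(\lambda\xi)\le(1-\lambda)^{-2}\big)$. By Step 2 and (3),
$$\limsup_{n\to\infty}\mathbb E\,\mathcal R_\lambda(\Gamma_n)-\mathcal R^*_\lambda\le\mathbb E\Big[\Pr(W>1\mid X)\,(\lambda-\varepsilon)_++\bar a_\lambda(u/\lambda)\,(\varepsilon-\lambda)_+\Big].$$
Where $\varepsilon<\lambda$, we have $u\le\varepsilon<\lambda$. Lemma B.3 (i) then bounds the integrand by
$$\frac{\rho u}{\lambda-u}(\lambda-\varepsilon)\le\rho\,\varepsilon .$$
Where $\varepsilon\ge\lambda$, (1) bounds it by $\bar b_\lambda\,\lambda$, with
$$\bar b_\lambda=\sup_{0\le\xi\le1/\lambda}\bar a_\lambda(\xi)(\kappa\xi-1)_+ .$$
Neither constant depends on $\mathbb P$, so $\operatorname{price}_\lambda(\gamma)\le1+\max\{\rho,\bar b_\lambda\}$. Lemma B.3 (ii) completes the proof. ∎

### A.5 Proof of Theorem 4.6

**Part (i).** Apply (12) with $\gamma'=\gamma$, $u=\lambda/\sqrt\kappa$, and $\varepsilon=\lambda\sqrt\kappa$, and average the two inequalities.

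**Part (ii).** For this $\rho$, we have $\gamma(1+\rho)=\rho(1+1/\sqrt\kappa)^2$. Hence $b_\rho(\gamma)=\rho$, and Theorem 4.5 (iii) applies.

**Part (iii).** Choose a pair $(u,\varepsilon)$ with $u<\lambda<\varepsilon<\kappa u$ at which the acceptance indicator converges. Its limit is the indicator of a set $U\subseteq\mathcal X$. Let $p=\Pr(X\in U)$.

Assign true labels as in $\mathbb P^2$ on $U$ and as in $\mathbb P^1$ elsewhere. The resulting law lies in $\mathcal P_\gamma$ and has observable marginal $Q_{u,\varepsilon}$. The learner's limiting risk is at least $p\varepsilon+(1-p)\lambda$, whereas $\mathcal R_\lambda^*=p\lambda+(1-p)u$. The ratio is at least $\min\{\varepsilon/\lambda,\lambda/u\}$. By density, we can let $(u,\varepsilon)\to(\lambda/\sqrt\kappa,\lambda\sqrt\kappa)$. ∎

## B Auxiliary Results

Lemma B.1 is used in the construction of the subordinator. Lemmas B.2 and B.3 are used in the risk analysis.

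**Lemma B.1.** *If $0<\operatorname{Im}s<\pi$, then $\operatorname{Im}F_0(s)>-\pi$.*

*Proof.* For $y\in(0,\pi)$,
$$\frac{\partial}{\partial x}\operatorname{Im}F_0(x+iy)=\frac{e^x(x\sin y-y\cos y)}{x^2+y^2}.$$
On the horizontal line of height $y$, the minimum is therefore attained at
$$s_y=y\cot y+iy=\frac{y}{\sin y}e^{iy}.$$
At this point, $F_0'(s_y)=e^{y\cot y}\sin(y)/y$ is real and positive. Hence $\frac{d}{dy}\operatorname{Im}F_0(s_y)=F_0'(s_y)>0$. As $y\to0$, we have $s_y\to1$, and $\operatorname{Im}F_0(1)=-\pi$ by (9). ∎

**Lemma B.2.** *For all $\rho\ge0$, $\ \sup_{\xi\ge0}a_\rho(\xi)(\kappa\xi-1)_+=b_\rho(\gamma)$.*

*Proof.* Put $v=1-\xi$. Both factors are positive exactly when $\rho/(1+\rho)<v<\gamma$. If this interval is empty, both sides vanish. Otherwise, the product on it equals
$$\kappa(\gamma-v)\Big(1+\rho-\frac\rho v\Big)=\kappa\Big(\gamma(1+\rho)+\rho-(1+\rho)v-\frac{\gamma\rho}v\Big).$$
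For $\rho>0$, the maximum is at $v=\sqrt{\gamma\rho/(1+\rho)}$, which lies in the interval, and it equals $b_\rho(\gamma)$. For $\rho=0$, let $v\to0$. ∎

**Lemma B.3.** *Let $\tau$ be as in Algorithm 1 and $\beta_i=\beta_\rho(i/\tau)$. For $u\in[0,1]$, let $W(u)=\tau u+\sum_{i\ge1}\beta_iB_i$ with independent $B_i\sim\operatorname{Bernoulli}(u)$. Then $\sum_i\beta_i<\infty$, and the following hold:*

*(i) $\Pr(W(u)\le1)\ge a_\rho(u/\lambda)$ for $u<\lambda$, and*

*(ii) $\limsup_{\lambda\to0}\bar b_\lambda\le b_\rho(\gamma)$, with $\bar b_\lambda$ as in Appendix A.4.*

*Proof.* First let $\rho=0$. Then $W(\lambda\xi)=(1-\lambda)\xi$, which gives (i). It also gives $\bar b_\lambda\le\kappa(1-\lambda)^{-3}-1\to\kappa-1=b_0(\gamma)$.

Now let $\rho>0$. The function $\beta_\rho$ is finite and nonincreasing, and it maps Lebesgue measure on $(0,\infty)$ to $\nu_\rho$. Therefore
$$\sum_i\min\{1,\beta_i\}\le\tau\int\min\{1,r\}\,\nu_\rho(dr)<\infty,$$
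which implies summability.

**Part (i).** Let $t=(1+\rho)u/\lambda=\tau u/(1-\lambda)$, and let $\Pi$ be a Poisson process of rate $t$ on $(0,\infty)$. The variable $t+\sum_{v\in\Pi}\beta_\rho(v)$ has Laplace transform $e^{-t\psi}$, so it has the law of $Z_t$.

The cells $((i-1)/\tau,i/\tau]$ are occupied independently, each with probability
$$1-e^{-u/(1-\lambda)}\ge1-e^{-u/(1-u)}\ge u .$$
If cell $i$ is occupied, it contributes at least $\beta_i$. Also, $t\ge\tau u$. Hence $Z_t$ stochastically dominates $W(u)$, and Theorem 4.4 (ii) gives the claim.

**Part (ii).** Fix $\xi>0$ and $s>0$, and put $u=\lambda\xi$ and $h_i=1-e^{-s\beta_i}$. Then
$$\log\mathbb Ee^{-sW(u)}=-s\tau u+\sum_i\log(1-uh_i).$$
By monotonicity, $\tau^{-1}\sum_ih_i$ differs from $\int_0^\infty(1-e^{-s\beta_\rho(v)})\,dv=\psi(s)-s$ by at most $1/\tau$. As $\lambda\to0$, we have $\tau u\to(1+\rho)\xi$ and $\sup_iuh_i\to0$. The displayed expression thus tends to $-(1+\rho)\xi\,\psi(s)$.

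So $W(\lambda\xi)$ converges in law to $Z_{(1+\rho)\xi}$, which has no atoms. By Theorem 4.4 (ii), $\bar a_\lambda(\xi)\to a_\rho(\xi)$. This also holds at $\xi=0$. The functions $\bar a_\lambda$ are nonincreasing and $a_\rho$ is continuous, so the convergence is uniform on $[0,2]$.

Finally, $W(\lambda\xi)\ge(1-\lambda)\xi$, so $\bar a_\lambda$ vanishes for $\xi>2$ once $\lambda$ is small. Lemma B.2 now gives the claim. ∎

## C External Theorems

We state the published results in the form in which they are used.

**Theorem C.1** (Stone, 1977; Devroye et al., 1996, Lemma 5.4). *Let $X,X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$, and let $X_{(i)}$ be the $i$-th nearest neighbor of $X$. If $h$ is bounded and measurable and $k/n\to0$, then $k^{-1}\sum_{i\le k}\mathbb E|h(X_{(i)})-h(X)|\to0$. This includes the case of fixed $k$.*

**Theorem C.2** (Olver et al., 2010, Chapter 6). *On $\mathbb C\setminus(-\infty,0]$, the function $f(z)=e^z\mathrm E_1(z)$ equals $\int_0^\infty e^{-v}(z+v)^{-1}dv$ and satisfies $f'=f-1/z$. Uniformly in $\arg z$, it equals $-\operatorname{Log}z+O(1)$ as $z\to0$, and $z^{-1}-z^{-2}+O(|z|^{-3})$ as $|z|\to\infty$. For $x>0$, $\mathrm E_1(-x-i0)=-\operatorname{Ei}(x)+i\pi$.*

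**Theorem C.3** (Forster, 1981, §4). *A proper local homeomorphism from a nonempty open subset of $\mathbb C$ to a domain $\Omega$ is a surjective covering map. Every continuous map from a simply connected domain into $\Omega$ has a unique lift through it, once an admissible value at one point is prescribed.*

**Theorem C.4** (Schilling et al., 2012, Theorems 3.2 and 6.2). *Suppose $\psi:(0,\infty)\to[0,\infty)$ has a finite limit at $0$ and extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}z\cdot\operatorname{Im}\psi(z)\ge0$. Then*
$$\psi(s)=c_0+c_1s+\int_0^\infty(1-e^{-sr})\,\nu(dr),$$
*where $c_0=\psi(0+)$, $c_1=\lim_{s\to\infty}\psi(s)/s$, and $\nu$ is a positive measure with $\int\min\{1,r\}\,\nu(dr)<\infty$.*

**Theorem C.5** (Sato, 1999, Theorem 27.4). *If a Lévy process $Z$ has infinite Lévy measure, then the law of $Z_t$ has no atoms for any $t>0$.*

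**Theorem C.6** (Widder, 1941, Chapter II, §7). *Let $h$ be bounded and monotone on $(0,\infty)$, with Laplace transform $\hat h$. At every continuity point $y>0$,*
$$h(y)=\lim_{H\to\infty}\frac1{2\pi i}\int_{1-iH}^{1+iH}e^{sy}\,\hat h(s)\,ds .$$
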